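# Bayesian Networks with Deterministic Causalities Realize Every Level of Hardness in NP and #P

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inference with few observed variables is easy when the conditional probability tables stay away from zero, and can be **NP**-hard when they contain zeros. Yu and van Engelen asked for a general measure of hardness covering both situations. This paper determines which levels of hardness occur for networks assembled from a fixed finite library of tables: all of them do. For every **NP** witness relation and every bound on the number of observed variables, there is a library for which consistency, probability estimation and posterior sampling are equivalent to deciding, approximately counting and sampling witnesses. If $\mathbf{NP}\ne\mathbf{RP}$, a single library is intractable but not **NP**-hard for every such bound. No algorithm that reads the tables can separate the easy libraries from the hard ones.

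## 1 Introduction

A *Bayesian network* specifies a joint distribution by attaching a *conditional probability table* (CPT) to each vertex of a directed acyclic graph. Inference is **NP**-hard, even approximately and with one observed variable [7, 9]. Dagum and Luby's *local variance bound* (LVB) [10] identifies an easy case. When all entries are bounded away from zero, the number of samples needed is exponential only in the number of observed variables.

Networks with *deterministic causalities* have zero entries, and the LVB says nothing about them. Yu and van Engelen [19] proposed the $k$-test, a count of the zeros, as an empirical predictor of sampling difficulty. They closed by asking for a general metric that would combine it with the LVB.

Such a metric should at least answer the following question. Given a finite *library* of CPTs, how hard is inference on the networks built from it? The analogous question for constraints has clean answers. Satisfiability is either polynomial or **NP**-complete [3, 20]. Exact counting has a decidable dichotomy [4, 17], and approximate counting has a trichotomy on the Boolean domain [12].

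This paper shows that Bayesian networks have no such classification.

1. For every evidence bound $c$, finite libraries realize exactly the decision problems of **NP** and the approximate counting problems of **#P** (Theorem 1).
2. If $\mathbf{NP}\ne\mathbf{RP}$, one library has intermediate complexity for all $c$ simultaneously (Theorem 3).
3. Easy and hard libraries cannot be separated by any algorithm (Theorem 4).

Simulating a computation by CPTs is routine. The difficulty is that the tables may be wired together arbitrarily, and that any vertex may be observed in any state. None of these inputs may be harder than the intended problem. We give the vertices private random tags, which reveal a wiring error with probability at least $1/2$. A revealed error starts a process that can imitate the observation and is more likely than the intended computation. Conditioning therefore cannot filter the error out, and the miswired network becomes easy to sample.

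Section 2 defines the problems. Section 3 constructs the libraries, and Section 4 states the results. Section 5 discusses related work. The proofs are in Appendix A.

## 2 Background

This section fixes the inference problems, the problems they will represent, and the sampling principle used in the proofs.

### 2.1 Libraries

**Definition 1** *A* library *$\Gamma$ consists of a finite state set $D$ and finitely many CPTs with rational entries. Each CPT gives a distribution on $D$ for every tuple of parent states. A $\Gamma$-network is a Bayesian network in which every vertex has an ordered list of parents and a table from $\Gamma$.*

We write $N$ for the number of vertices, $\mathbf E$ for the set of observed vertices, and $\mathbf e$ for their values.

**Definition 2** *The input to each of the following problems is a $\Gamma$-network with evidence on at most $c$ vertices.*

- $\mathrm{CONS}_c(\Gamma)$: *decide whether $\Pr(\mathbf e)>0$.*
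- $\mathrm{EST}_c(\Gamma)$: *given $\varepsilon>0$, estimate $\Pr(\mathbf e)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*
- $\mathrm{SAMP}_c(\Gamma)$: *if $\Pr(\mathbf e)>0$, draw a configuration from $\Pr(\cdot\mid\mathbf e)$.*

Since $\Pr(\mathbf e)$ is the acceptance rate of forward sampling, the first problem asks whether any sample escapes rejection. The three problems are *tractable* if they can be solved, respectively, in polynomial time, in time polynomial in $N$ and $1/\varepsilon$, and in expected polynomial time.

### 2.2 Witness Relations and Programs

A *witness relation* is a polynomial-time predicate $R(x,w)$, where $w\in\{0,1\}^t$ and $t\ge1$ is a polynomial in $|x|$. Let $f_R(x)$ be the number of witnesses of $x$. The functions $f_R$ form the class **#P**, and the sets $\{x:f_R(x)>0\}$ form **NP**.

A *program* is a polynomial-time map $\Phi$ from binary strings to lists of equations $y_k=\mathrm{NAND}(y_i,y_j)$, with indices written in unary. Its *budget* $b(N)$ is the largest number of equations in $\Phi(x)$ for $|x|<N$.

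The *program of $R$* is obtained from a NAND circuit for $R(x,\cdot)$ with inputs $y_1,\dots,y_t$ and output $y_o$. Add a final gate that negates $y_o$, and list the equations of the gates $y_{t+1},\dots,y_{t+s}$ in topological order. Then append $y_o=\mathrm{NAND}(y_o,y_{t+s})$, which forces $y_o=1$. Independent fair bits satisfy the first $j$ equations with probability

$$\pi_j=2^{-j}\quad(j\le s),\qquad \pi_{s+1}=2^{-t-s}f_R(x).\tag{1}$$

### 2.3 Importance Sampling with Bounded Weights

Let $Z$ be an event, and let $\omega$ range over the configurations of some of the vertices. An importance sampler draws $\omega$ from a distribution $I$ that is positive wherever $\Pr(\omega,Z)>0$, and computes the weight $w=\Pr(\omega,Z)/I(\omega)$.

Call the sampler *$K$-bounded* if it runs in polynomial time and always has $w\le K\Pr(Z)$. The weight then has mean $\Pr(Z)$ and variance at most $K\Pr(Z)^2$. By Chebyshev's inequality, $O(K/\varepsilon^2)$ draws estimate $\Pr(Z)$ within a factor $1\pm\varepsilon$. This is the principle behind the LVB [10].

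Call the sampler *certified* if, in addition, a number $B$ with $w\le B\le K\Pr(Z)$ is computable in polynomial time. Then $B>0$ exactly when $\Pr(Z)>0$. In that case, accepting each draw with probability $w/B$ gives an exact sample from $\Pr(\omega\mid Z)$ after at most $K$ trials on average.

## 3 The Construction

This section builds a library $\Gamma(\Phi,c)$ from a program $\Phi$ and an integer $c\ge1$. Its vertices are of three kinds. *Roots* and *cells* record the run of a machine, and *monitors* check the record.

### 3.1 A Sweeping Machine

A *sweeping machine* has a finite state set $Q$, an alphabet $\Sigma\supseteq\{0,1\}$, and a transition function $\delta:Q\times\Sigma\times\{0,1\}\to Q\times\Sigma$. It repeatedly rewrites a tape of fixed length from left to right, carrying its state from one sweep to the next. The third argument of $\delta$ indicates the last position of the tape.

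The states include $\mathsf{start}$, $\mathsf{load}_1$, $\mathsf{load}_2$, $\mathsf{load}_3$ and $\mathsf{test}$. Entering $\mathsf{load}_h$ records the current position as $j_h$. Ending a sweep in $\mathsf{test}$ *issues* the equation $y_{j_3}=\mathrm{NAND}(y_{j_1},y_{j_2})$.

**Lemma 1** *From an algorithm for $\Phi$ one can compute a sweeping machine with the following properties.*

(a) *From state $\mathsf{start}$ and tape $x10^r$, it issues a prefix of $\Phi(x)$, in order. If $r$ exceeds a fixed polynomial in $|x|$, it issues the whole list in time polynomial in $|x|+r$. From $\mathsf{start}$ and an all-zero tape it issues nothing.*

(b) *From any state and any tape of length at most $N$, it issues at most $b(N)+1$ equations.*

### 3.2 Roots and Cells

A *root* has no parents. Its state is a *tag* $\tau$ consisting of $c$ fair bits, one for each *color* $1,\dots,c$. It is treated as having $\mathit{last}=1$ and machine state $q=\mathsf{in}$, where $\mathsf{in}\notin Q$.

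There are four tables for *input cells*, indexed by $a,\lambda\in\{0,1\}$. Each has one parent $P$, which should be a root or a cell. There is one table for *step cells*. It has two parents $P$ and $U$, which should be cells. We call $P$ the *predecessor*. The parent $U$ is meant to be the same tape position one sweep earlier.

Every cell has a fresh tag $\tau$, a copy $\tau^P=\tau(P)$, and a flag $\mathit{first}=\mathit{last}(P)$. Table 1 gives further fields. Here $\delta$ is extended arbitrarily to the argument $\mathsf{in}$, with values in $Q\times\Sigma$.

| Field | Input cell $(a,\lambda)$ | Step cell |
|---|---|---|
| $\mathit{last}$ | $\lambda$ | $\mathit{last}(U)$ |
| $(q,a)$ | $(\mathsf{start},a)$ if $\lambda=1$, else $(\mathsf{in},a)$ | $\delta(q(P),a(U),\mathit{last}(U))$ |
| *faulty* if | $q(P)\ne\mathsf{in}$ | $q(P)=\mathsf{in}$ or $\mathit{first}\ne\mathit{first}(U)$ |
| $\tau^U$ | $\tau(P)$ | $\tau(U)$ |
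| $\tau^L$ | $\tau(P)$ | $\tau(P)$ if first, else $\tau^L(P)$ |
| data bit $y$ | a fresh fair bit | $y(U)$ |
| registers $r_h$, $h=1,2,3$ | $y$ | $y$ if $q=\mathsf{load}_h$, else $r_h(P)$ |

Table 1: The Fields of a Cell

A step cell $V$ makes up to two *comparisons*.

- **(C1)** If $V$ is not first, it compares $\tau^U(P)$ with $\tau^P(U)$.
- **(C2)** If $V$ is last, it compares $\tau^L(V)$ with $\tau(U)$.

Each cell has $c$ *warning bits*. Bit $i$ is set if the cell is faulty or one of its comparisons differs in color $i$.

Finally, each cell has $c$ bits called *shares*. A *test* is a step cell that is last and has $q=\mathsf{test}$. The shares of a test are uniformly random subject to their parity, which is $0$ if $r_3=\mathrm{NAND}(r_1,r_2)$ and $1$ otherwise. All shares of other cells are $0$.

### 3.3 Monitors

There is one monitor table for each color $i$. Its first parent $M$ should be a root or a monitor of color $i$. Its second parent $V$ should be a cell, which the monitor *watches*. The monitor stores its color, bit $i$ of $\tau(V)$, and a *mode*, which is dead, live or wild. A root counts as a live monitor that stores its own tag.

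The monitor inherits the comparisons of $V$ and makes one more.

- **(C3)** It compares the color-$i$ bit stored by $M$ with bit $i$ of $\tau^P(V)$.

The monitor has an *alarm* if these bits differ or warning bit $i$ of $V$ is set. Its mode is drawn from Table 2.

| Condition | dead | live | wild |
|---|---|---|---|
| alarm, or $M$ is wild | $1/2$ | $1/4$ | $1/4$ |
| no alarm, $M$ is live, and share $i$ of $V$ is $0$ | $7/8$ | $1/8$ | $0$ |
| otherwise | $1$ | $0$ | $0$ |

Table 2: The Mode of a Monitor

The state set $D$ is the disjoint union of the states of roots, cells and monitors, together with a state $\bot$. A table outputs $\bot$ whenever a parent is $\bot$ or of the wrong kind. This completes the library.

Two facts follow by induction along a topological order, for every $\Gamma(\Phi,c)$-network.

First, the kind of each vertex and the values of $q$, $a$, *first*, *last* and *faulty* are not random. Each tag field holds the tag of a particular vertex, and each data field or register holds the data bit of a particular input cell. All of this is computable in polynomial time. A comparison is therefore between two definite vertices, and we call it *trivial* if they coincide. A monitor is *defective* if its cell is faulty or one of its comparisons is nontrivial. Only defective monitors can have alarms.

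Second, fix a color $i$. The tag bits, the data bits of input cells, and the shares of tests in colors other than $i$ are independent fair bits. We call them the *coins omitting $i$*. They determine the joint configuration $\omega$ of all roots and cells. Each root or cell depends on at most $7c+3$ coins.

## 4 Results

This section states the theorems and their consequences for hardness tests.

**Theorem 1** *Let $R$ be a witness relation with program $\Phi$, let $c\ge1$, and let $\Gamma=\Gamma(\Phi,c)$.*

(i) *From $x$ one can compute in polynomial time a $\Gamma$-network, evidence on $c$ vertices, and a rational $\alpha>0$ such that $\Pr(\mathbf e)=\alpha f_R(x)$. If $f_R(x)>0$, a posterior sample contains a uniformly random witness of $x$.*

(ii) *The inputs with at most $c$ observed vertices can be sorted in polynomial time into two classes. On the first class, all three problems of Definition 2 are tractable. On the second, one can compute $x$ and $\alpha>0$ with $\Pr(\mathbf e)=\alpha f_R(x)$ in polynomial time, and can efficiently turn a uniform witness of $x$ into a posterior sample. Inputs with fewer than $c$ observed vertices belong to the first class.*

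*Hence $\mathrm{CONS}_c(\Gamma)$, $\mathrm{EST}_c(\Gamma)$ and $\mathrm{SAMP}_c(\Gamma)$ are equivalent, respectively, to deciding whether $f_R(x)>0$, approximating $f_R(x)$, and sampling a uniform witness.*

Conversely, for any library, $\Pr(\mathbf e)$ is a **#P** function divided by a known integer. This gives an exact description of the possible complexities.

**Corollary 1** *Fix $c\ge1$. Up to polynomial-time equivalence, the problems $\mathrm{CONS}_c(\Gamma)$ are exactly the problems in* **NP**. *Up to approximation-preserving equivalence* [11], *the problems $\mathrm{EST}_c(\Gamma)$ are exactly the problems of approximating a function in* **#P**.

For example, there is a library for which deciding whether one variable can take a given value is equivalent to graph isomorphism. For another, estimating one marginal is equivalent to approximately counting independent sets in bipartite graphs. The tables have at most two parents, which is optimal unless all these problems are easy, since networks with one parent per vertex are forests.

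The library in Theorem 1 depends on $c$. The next result controls a single library under any amount of evidence.

**Theorem 2** *Let $\Phi$ be any program, with budget $b$. On a $\Gamma(\Phi,1)$-network, draw the roots and cells $\omega$ by forward sampling and use the weight $\Pr(\mathbf e\mid\omega)$. This sampler is $K$-bounded with*

$$K=2^{\kappa|\mathbf E|(b(N)+1)},$$

*where $\kappa$ is an absolute constant.*

**Theorem 3** *If $\mathbf{NP}\ne\mathbf{RP}$, there is a library $\Gamma$ with both of the following properties.*

(i) *$\mathrm{CONS}_1(\Gamma)\notin\mathbf{BPP}$. In particular, $\mathrm{EST}_1(\Gamma)$ is not tractable.*

(ii) *For no $c$ is $\mathrm{EST}_c(\Gamma)$* **NP**-*hard, even under randomized polynomial-time Turing reductions.*

As usual, a reduction uses only polynomially bounded values of $1/\varepsilon$ and must work with every valid oracle. The hypothesis is necessary, because $\mathbf{NP}=\mathbf{RP}$ makes every **#P** function efficiently approximable [11].

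Call a library *easy* if $\Pr(\mathbf e)$ can be estimated in time polynomial in $N$, $1/\varepsilon$ and $2^{|\mathbf E|}$. This is the guarantee that the LVB gives for strictly positive libraries. Call it *hard* if $\mathrm{CONS}_1(\Gamma)$ is **NP**-complete.

**Theorem 4** *No algorithm, given a library, answers "easy" on all easy libraries and "hard" on all hard ones. If $\mathbf{NP}\ne\mathbf{RP}$, neither class is recursively enumerable.*

In the libraries used for Theorems 2–4, every nonzero entry is at least $1/8$. These phenomena therefore need no probabilities close to zero.

The $k$-test does not detect them either. Enlarge $D$ to $2^h$ states. Give the new states probability zero in the old rows, and make every row with a new parent state uniform. No joint distribution changes, and each table has at most $|D|^22^h$ zeros. On a network with at least one arc, the clause width in [19] is $2h$ or $3h$. The $k$-test ratio is then $O(|D|^22^{-h})$, which can be made arbitrarily small.

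## 5 Conclusions

Finite libraries of CPTs express every level of difficulty in **NP** and in approximate counting. Sufficient conditions such as the LVB and empirical predictors such as the $k$-test remain useful. No computable criterion on the tables can extend them to an exact worst-case classification.

The closest earlier idea is due to Feder and Vardi [13]. They showed that several logical classes slightly larger than constraint satisfaction contain a problem equivalent to each problem in **NP**, by encoding a computation in the instance. The consistency part of Theorem 1 has no analogue for finite constraint languages, or for undirected models with a fixed finite set of potentials, unless $\mathbf P=\mathbf{NP}$ [3, 16, 20].

For deterministic gates, Idziak, Kawałek and Krzaczkowski [15] gave circuit satisfiability problems that are intermediate under the exponential time hypothesis and a conjectured circuit lower bound. Bordewich [2] constructed intermediate approximation problems in **#P**, without a finite local description. Cozman and Mauá [8] studied inference for particular specification languages, and Chen et al. [5] classified approximate counting for languages containing all unary weights. Undecidability of tractability has recently been shown for exact planar counting [21].

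Several ingredients also have precedents. Goldberg, Kelk and Paterson [14] observed that an easy component can mask a hard one in approximate sampling. Condon and Lipton [6] used randomized finite-state checks of computations to prove undecidability. The shares are ordinary parity secret sharing, and the sampler of Theorem 2 is a form of cutset sampling [1]. The diagonalization in Theorem 3 follows Ladner [16] and Schöning [18].

The state sets constructed here are large. It remains open whether libraries over binary variables admit a classification, and which complexities a single library can have for all evidence bounds at once.

## A Appendix

### A.1 The Machine

**Proof of Lemma 1.** The tape has an input track, a tally track and a work track. The symbols $0$ and $1$ stand for input bits with the other tracks blank. A *round* begins whenever a sweep starts in state $\mathsf{start}$ or $\mathsf{test}$. It has four steps.

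1. Erase the work track.
2. Parse the input track as $x10^r$, and count the number $j$ of tally marks.
3. Compute $\Phi(x)$ on the work track.
4. Add one tally mark, load the indices of equation $j+1$, and end a sweep in $\mathsf{test}$.

The machine idles forever if the input track has no $1$, if $\Phi(x)$ has at most $j$ equations, or if the tape is too short. It never alters the input track, and it uses the distinguished states only as described.

Sweeps simulate a two-way head with polynomial overhead. For a left move, a second marker is advanced from the first position until it immediately precedes the head. This proves (a).

For (b), a round begins after the first issued equation, whatever the initial configuration. From then on $x$ is fixed, and each issue increases the tally. At most $b(N)$ further equations are issued. □

### A.2 Paths of Cells

A *path* is a sequence of cells, each the predecessor of the next. A *row* is a path that starts at a first cell and ends at the next last cell.

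**Lemma 2** *Let $V_1,\dots,V_m$ be a path with no faulty cell. Suppose that no nontrivial comparison made by these cells involves any of $V_1,\dots,V_{m-1}$.*

(a) *The path contains at most $b(N)+3$ tests.*

(b) *Suppose that the predecessor of $V_1$ is a root and that the path contains a test. Then its first row consists of input cells spelling some $x10^r$. Its tests evaluate a prefix of $\Phi(x)$, in order, on the data bits of that row.*

**Proof.** Consider two consecutive rows in the path. Neither a last cell nor a step cell has state $\mathsf{in}$. Since no cell is faulty, the later row consists of step cells.

At the last cell of the later row, (C2) compares its parent $U$ with the last cell of the earlier row. By hypothesis the two coincide.

Now suppose that a cell $V$ of the later row has its parent $U$ in the earlier row. As $V$ is not faulty, it is first exactly when $U$ is. If neither is first, (C1) compares the predecessor of $U$ with the second parent of the predecessor of $V$. The former lies in the earlier row, so these coincide too.

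By backward induction, the rows have equal length and the second parents align them position by position. The later row is thus one sweep of the machine applied to the earlier row, with the same data bits.

At most two tests occur up to the end of the first complete row. The subsequent rows form a run of the machine, which has at most $b(N)+1$ tests by Lemma 1(b). An unfinished final row has no test. This proves (a).

In (b), the absence of faults forces input cells up to the first last cell, whose state is $\mathsf{start}$. Lemma 1(a) now applies. □

### A.3 The Weights

We may assume that every observed value has the correct kind and color, since otherwise $\Pr(\mathbf e)=0$. Observations of vertices that are always $\bot$ can then be dropped.

Given $\omega$, all alarms and stored tag bits are determined, and the modes form a Markov process on the forest of first parents. Exact inference on this forest computes $\Pr(\mathbf e\mid\omega)$ and samples the modes efficiently.

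Follow first parents from each observed monitor back to a root. *Mark* the observed monitors and the monitors at which two of these routes merge. The *stretch* of a marked monitor extends back to, but excludes, the next marked monitor or root, called its *origin*. There are at most $2|\mathbf E|$ stretches, and they are disjoint.

Let $\mu$ assign modes to the marked monitors in agreement with $\mathbf e$. There are at most $3^{|\mathbf E|}$ choices, and

$$\Pr(\mathbf e,\mu\mid\omega)=\chi(\omega)\prod_S T_S(\omega).$$

Here $\chi$ indicates that $\omega$ agrees with the observed roots, cells and stored tag bits. The factor $T_S$ is the probability that the stretch $S$ ends in its prescribed mode, given $\omega$ and the prescribed mode of its origin.

Suppose that $S$ has $m$ monitors. Let $d$ count the monitors from its last alarm to its end, inclusive, and put $d=m$ if it has no alarm. Call $S$ *quiet* if it has no alarm and both its origin and its end are live. Define

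$$\hat T_S=\begin{cases}1&\text{if $S$ ends dead,}\\ 2\cdot4^{-d}&\text{if $S$ does not end dead, and has an alarm or a wild origin,}\\ 8^{-m}&\text{if $S$ is quiet and every share it reads is $0$,}\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3** (a) *$\hat T_S/2\le T_S\le\hat T_S$.*

(b) *$\hat T_S(\omega)\ge\hat T_S(\omega^*)$ whenever both of the following hold.*

- *The last alarm of $S$ under $\omega^*$, if there is one, is also an alarm under $\omega$.*
- *If $S$ is quiet under both configurations and reads only zero shares under $\omega^*$, then it does so under $\omega$.*

**Proof.** Every row of Table 2 gives the dead mode probability at least $1/2$. This settles the first case of (a).

In the second case, the first of the final $d$ monitors uses the top row of Table 2, and no later monitor has an alarm. Ending wild has probability $4^{-d}$. Ending live requires a possibly empty run of wild modes, a live mode drawn from the top row, and then $j\ge0$ further live modes. The term $j=0$ contributes $4^{-d}$, and term $j$ contributes at most $4^{-(d-j)}8^{-j}=4^{-d}2^{-j}$. The sum lies between $4^{-d}$ and $2\cdot4^{-d}$.

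In the remaining cases $T_S=\hat T_S$.

For (b), if the second case applies to $\omega^*$, it applies to $\omega$ with $d$ no larger. If the third case applies to $\omega^*$, then the second or third applies to $\omega$, and $2\cdot4^{-d}\ge8^{-m}$. The other two cases are immediate. □

Writing $\hat W=\chi\prod_S\hat T_S$, we obtain

$$4^{-|\mathbf E|}\,\hat W(\omega)\le\Pr(\mathbf e,\mu\mid\omega)\le\hat W(\omega).\tag{2}$$

### A.4 Universality

**Proof of Theorem 1.** We begin with (ii). Constants may depend on $c$.

*Case 1: some color $i$ has no observed monitor.* This includes every input with $|\mathbf E|<c$. Fix $\mu$ and use the coins omitting $i$. Split them into the tag bits $\sigma$ and the remaining coins $z$. Alarms depend only on $\sigma$, and shares depend only on $z$.

Let $H_\sigma$ be the set of $z$ for which $\chi(\sigma,z)=1$ and all quiet stretches read only zero shares. The first condition involves $O(1)$ coins. The second sets certain coins to zero, because no stretch has color $i$. We can therefore compute $\Pr(H_\sigma)$ and sample uniformly from $H_\sigma$.

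For fixed $\sigma$, the function $\hat W$ is constant on $H_\sigma$ and zero elsewhere. Hence $B(\sigma)=\mathbb E_z\hat W(\sigma,z)$ is computable in polynomial time.

Draw $\sigma$ uniformly and then $z$ uniformly from $H_\sigma$, returning weight zero if $H_\sigma$ is empty. By (2), the importance weight for the event $(\mathbf e,\mu)$ lies between $4^{-c}B(\sigma)$ and $B(\sigma)$.

Let $\sigma^*$ maximize $B(\sigma)$. Select the tag bits on which $\chi$ depends. For each stretch with an alarm under $\sigma^*$, also select at most two bits that force its last alarm. Only $O(1)$ bits are selected. By Lemma 3(b), every $\sigma$ that agrees with $\sigma^*$ on these bits satisfies $\hat W(\sigma,z)\ge\hat W(\sigma^*,z)$ for all $z$. It is therefore also a maximizer.

Thus a constant fraction of all $\sigma$ are maximizers, and $B_\mu=B(\sigma^*)$ is $O(\Pr(\mathbf e,\mu))$. Moreover, some maximizer has only $O(1)$ ones, so $B_\mu$ can be found by enumeration. We have a certified $O(1)$-bounded sampler for each $\mu$.

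Summing over $\mu$ solves consistency and estimation. For sampling, choose $\mu$ in proportion to $B_\mu$ before each rejection trial, and draw the remaining modes after acceptance.

If Case 1 does not apply, then $\mathbf E$ consists of one monitor of each color, and each stretch extends back to a root. Call a stretch *sound* if none of its monitors is defective. If a sound stretch ends wild, then $\Pr(\mathbf e)=0$. Otherwise, let $\mathbf J$ be the set of colors whose stretches are sound and end live.

*Case 2: some color $i$ is not in $\mathbf J$.* Use the coins omitting $i$. Fix the $c$ observed tag bits, and set to zero all shares read by stretches with colors in $\mathbf J$. These values are forced by $\mathbf e$. Draw the other coins uniformly. The weight is a known constant times $\prod_S T_S$, and there are three types of factor.

- For a color in $\mathbf J$, the factor is exactly $8^{-m}$.
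- For a stretch that ends dead, the factor lies in $[1/2,1]$.
- Every other stretch has a defective monitor. Let $d_0$ count the monitors from its last defective one to its end, inclusive. By Lemma 3(a), the factor is always at most $2\cdot4^{-d_0}$. It is at least $4^{-d_0}$ when that monitor has an alarm.

Only one tag bit of each color has been fixed. Each of these alarms therefore has probability at least $1/2$, independently across colors. The product of the upper bounds gives a computable $B$ with $w\le B\le4^c\Pr(\mathbf e)$. The sampler is certified and $4^c$-bounded.

*Case 3: all colors are in $\mathbf J$.* Every comparison (C3) on the stretches is trivial, so each stretch watches a path that begins just after a root. Since predecessors form a forest, the intersection of these $c$ paths is an initial segment of each, possibly empty. Let $j$ be the number of tests in the intersection. By Lemma 2(b), these tests evaluate the first $j$ equations of some $\Phi(x)$ on independent fair bits.

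Let $\ell$ be the total number of shares of tests that the stretches read, and let $m$ be their total length. Given the data bits, all $c$ shares of a test vanish with probability $2^{1-c}$ if its equation holds, and with probability zero otherwise. Any proper subset of its shares is uniform. Consequently,

$$\Pr(\mathbf e)=2^{-c}\,8^{-m}\,2^{\,j-\ell}\,\pi_j.\tag{3}$$

Under the posterior, the data bits are uniform subject to these $j$ equations. Given the data bits, the tags and shares can be drawn directly, followed by the modes.

If the equations form a proper prefix of $\Phi(x)$, then (1) and (3) give $\Pr(\mathbf e)$ exactly. The data bits are sampled by evaluating $j$ gates on random inputs. If the equations form the whole list, then $\Pr(\mathbf e)=\alpha f_R(x)$ for a known $\alpha>0$. The data bits are then sampled by evaluating the circuit on a uniform witness and drawing the unused bits freely. This proves (ii).

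For (i), take a root, a row of input cells spelling $x10^r$ with $r$ as in Lemma 1(a), and one correctly aligned row of step cells for each sweep up to the final issue. For each color, add a chain of monitors that starts at the root and watches all cells in order. Observe that the last monitor of each color is live and stores $0$. No monitor is defective, so this is Case 3 with the whole list $\Phi(x)$. □

### A.5 Arbitrary Evidence

**Proof of Theorem 2.** With one color, the coins are the tags and the data bits. Fix $\mu$ and a configuration $\omega^*$ with $\hat W(\omega^*)>0$. We will fix $O(|\mathbf E|(b(N)+1))$ coins so that every completion $\omega$ has $\hat W(\omega)\ge\hat W(\omega^*)$.

*Step 1.* Fix, as in $\omega^*$, the at most $10|\mathbf E|$ coins on which $\chi$ depends. For each stretch with an alarm under $\omega^*$, fix in the same way at most two tags that force its last alarm.

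*Step 2.* Consider in turn the stretches that are quiet under $\omega^*$. If a stretch has a nontrivial comparison with a tag that is not yet fixed, fix its tags so that they differ. This forces an alarm. Call the other quiet stretches *remaining*.

Let $\mathbf F$ be the set of vertices whose tags are now fixed, so that $|\mathbf F|\le14|\mathbf E|$. A remaining stretch watches no faulty cell, and each of its nontrivial comparisons is between two vertices of $\mathbf F$.

*Step 3.* Fix, as in $\omega^*$, the three data bits of every test watched by a remaining stretch.

Every completion $\omega$ now has $\chi(\omega)=1$ and satisfies the conditions of Lemma 3(b) on every stretch. It remains to count the tests in Step 3.

List the cells watched by a remaining stretch, and cut the list after every member of $\mathbf F$. Within a piece, every cell except possibly the final one lies outside $\mathbf F$. The comparisons (C3) between consecutive cells of the piece are thus trivial, so the piece is a path. It satisfies the hypothesis of Lemma 2 and contains at most $b(N)+3$ tests.

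There may be many pieces. However, each ends either in $\mathbf F$ or at the final cell of a stretch, and two paths that end at the same cell are nested. The number of distinct tests is therefore at most

$$(|\mathbf F|+2|\mathbf E|)(b(N)+3)\le16|\mathbf E|(b(N)+3).$$

Let $h$ be the total number of fixed coins. By (2),

$$\Pr(\mathbf e,\mu)\ge2^{-h}4^{-|\mathbf E|}\hat W(\omega^*)\ge K^{-1}\Pr(\mathbf e,\mu\mid\omega^*)$$

for a suitable absolute constant $\kappa$. The inequality between the outer terms is trivial when $\hat W(\omega^*)=0$. Summing over $\mu$ gives $\Pr(\mathbf e\mid\omega^*)\le K\Pr(\mathbf e)$. □

### A.6 Intermediate and Undecidable Hardness

Let $A$ be a polynomial-time decidable set of strings. Define $\Phi_A(x)$ to be the list given by the program of SAT if $x\in A$, and the empty list otherwise. Put $\Gamma_A=\Gamma(\Phi_A,1)$. The network built for Theorem 1(i) reduces $\mathrm{SAT}\cap A$ to $\mathrm{CONS}_1(\Gamma_A)$.

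**Proof of Theorem 3.** By self-reducibility, $\mathbf{NP}\ne\mathbf{RP}$ implies $\mathrm{SAT}\notin\mathbf{BPP}$. Enumerate the clocked probabilistic polynomial-time machines. Each of them *fails* on infinitely many strings, meaning that it decides SAT correctly there with probability less than $2/3$. By exhaustive search we can compute $g(n)$ such that each of the first $n$ machines fails at some length in $(n,g(n)]$.

Let $G(n)$ be the running time of a fixed machine that computes $\max\{g(n),2^{2^n}\}$ and writes it in unary. Set $n_0=1$, $n_{i+1}=G(n_i)$ and $L_i=(n_i,n_{i+1}]$. Every machine in the enumeration fails at some length in $L_i$, for all sufficiently large $i$.

Let $A$ consist of the strings whose lengths lie in $L_0\cup L_4\cup L_8\cup\cdots$. This set is decidable in polynomial time, because each computation of $G$ can be abandoned after $|x|$ steps.

If $\mathrm{CONS}_1(\Gamma_A)$ were in **BPP**, one machine would decide SAT at all lengths in every $L_{4i}$. This is impossible, which proves (i).

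For (ii), suppose that SAT reduces to $\mathrm{EST}_c(\Gamma_A)$. Consider an input of length $n\in L_{4i+2}$, with $i$ large. Every queried network has $N\le n^{O(1)}\le n_{4i+4}$ vertices. The strings of $A$ shorter than $N$ thus have length at most $n_{4i+1}\le\log_2\log_2 n$. It follows that $b(N)+1\le\log_2n$, and the sampler of Theorem 2 is $n^{\kappa c}$-bounded.

Now run the reduction on arbitrary inputs, answering each query with $O(n^{\kappa c}/\varepsilon^2)$ draws from that sampler. This is a probabilistic polynomial-time machine. It decides SAT at all lengths in $L_{4i+2}$ for all large $i$, again a contradiction. □

**Proof of Theorem 4.** If $A$ is finite, the budget of $\Phi_A$ is bounded, and $\Gamma_A$ is easy by Theorem 2. If $A$ has finite complement, $\Gamma_A$ is hard.

Given a Turing machine, let $A$ be the set of $x$ such that the machine halts on empty input within $|x|$ steps. By Lemma 1, both $\Gamma_A$ and $\Gamma_{\bar A}$ can be computed from the machine. If it halts, $\Gamma_A$ is hard and $\Gamma_{\bar A}$ is easy. If it does not halt, the roles are reversed. An algorithm separating the two classes would therefore decide the halting problem.

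If $\mathbf{NP}\ne\mathbf{RP}$, the classes are disjoint. The complement of the halting problem then reduces to each of them, so neither is recursively enumerable. □
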